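# Everlasting Quantum Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum learning machine receives labeled copies of unknown quantum states and predicts the labels of new states from the same source. Measuring the training set jointly with a test state can succeed with a number of examples that does not depend on the dimension, but it disturbs the training set, which cannot be cloned. Sentís et al. [2012] raised the question of reusing such a machine and answered it for qubits. Monràs et al. [2017] showed that a machine that treats its test states independently is, in the long run, no better than one with a classical memory. In high dimension this is expensive.

We show that a training set whose size depends neither on the dimension nor on the number of predictions can serve forever. Consider any basis-free learner that makes *one* prediction from $m$ examples. Our predictor matches its error up to $\alpha$ on *every* query of an infinite stream, starting from $O(m/\alpha^4)$ labeled and $\mathrm{poly}(m/\alpha)$ unlabeled examples. More generally, $\Theta(k^2/\alpha^4)$ labels are necessary and sufficient for competing forever with all measurements within Hilbert–Schmidt distance $\sqrt k$ of a constant. No assumption is made on the source. The construction adapts the main idea of private everlasting prediction [Naor et al., 2023]: a spent training set is replaced by a larger one, obtained by relabeling past queries.

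## 1 Introduction

In quantum classification a source emits a $D$-dimensional quantum system together with a label $y\in\{\pm1\}$. A learner gets independent labeled examples, one copy of each, and must predict the label of a further system [Guţă and Kotłowski, 2010]. For systems of $q$ qubits we have $D=2^q$, so the dependence on $D$ is the first concern.

A single prediction can be cheap. Suppose the two classes are unknown, nearly orthogonal pure states. A few training copies and a test for permutation symmetry then classify a new system well, whatever $D$ is. The test changes the training copies, however, so nothing is promised for later systems. There are two standard ways to answer $T$ queries. One retrains for each query, at a cost linear in $T$. The other measures the training set to obtain a classical description of a classifier, at a cost at least linear in $D$.

**Reusable learning machines.** Sentís et al. [2012] pointed out that it was unknown how to use what remains after the joint measurement to classify more states. For qubits they resolved the issue by showing that a classical memory suffices. Monràs et al. [2017] treated general systems under a non-signalling condition, which we restate for online prediction.

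**Definition 1.1** (inductive predictor [Monràs et al., 2017], rephrased). A predictor is *inductive* if the joint distribution of its $t$-th answer and the $t$-th label does not change when the earlier queries are replaced by other states, independent of the training sample and of the $t$-th example.

They proved that, as the number of queries grows, inductive protocols do no better than protocols that first measure the training set. Their theorem does not cover *transductive* protocols, in which one test state may affect the answer to another. To our knowledge the general question has remained open: *can a training set of size independent of $D$ support an unlimited number of predictions, and how many labels does it need?*

### 1.1 Our contributions

We answer both parts. The benchmark is the class $\mathcal C_k$ of observables $-I\le F\le I$ with $\|F-cI\|_2^2\le k$ for some $c\in[-1,1]$. It contains every test that accepts a subspace of dimension at most $k/4$. Hence it contains the optimal (Helstrom) measurement whenever one class has rank at most $k/4$. It also contains the $[-1,1]$-valued predictors of norm at most $\sqrt k$ for the fidelity kernel.

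**Inductive predictors pay for the dimension.** We first attach a sample bound to the theorem of Monràs et al.

**Theorem 1.2** (informal version of Theorem 3.3). *An inductive predictor that stays accurate forever needs $\Omega(D)$ examples, even for two pure states.*

**A generic construction.** Using the queries removes this dependence.

**Theorem 1.3** (informal version of Theorems 5.4 and 5.6). *In every dimension, there is a predictor that starts from $O(k^2/\alpha^4)$ labeled and $\mathrm{poly}(k/\alpha)$ unlabeled examples and has excess error at most $\alpha$ over $\mathcal C_k$ on every query. For large $D$ the number of labels is optimal up to a constant factor, however many unlabeled examples are given.*

The plan comes from Naor et al. [2023]. Their predictor exhausts the privacy budget of its training set, relabels its queries to form a larger training set, and repeats with summable errors. Here measurement damage takes the place of privacy loss. Our predictor works in phases and performs three operations.

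- **Filtering.** Each query is approximately projected onto the span of the heavy eigenvectors of the source. This subspace has small dimension, but the predictor never learns it. The projection uses stored unlabeled copies, whose marginal state it leaves exactly unchanged.
- **Query answering.** Filtered queries are moved, one at a time, into a small *known* space. The same random isometry moves some of the labeled examples, and an ordinary classifier learned from them answers the queries. The filter is imperfect, so this process is restarted periodically. Each restart consumes labeled examples.
- **Generating the next labeled set.** A small fraction of the queries is set aside and purified. Measuring the purifying registers attaches labels to them. The measurement is chosen so that the new examples imitate the old ones.

**Single-use learners can be made everlasting.** Call a learner *basis-free* if it is invariant under a common change of basis on its examples and its query. This is the setting of universal programmable discriminators [Sentís et al., 2012; Fanizza et al., 2019]. We show that with $m$ examples such a learner always implements a member of $\mathcal C_{2\sqrt m}$.

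**Theorem 1.4** (informal version of Corollary 5.5). *With $O(m/\alpha^4)$ labeled and $\mathrm{poly}(m/\alpha)$ unlabeled examples, one predictor comes within $\alpha$ of every basis-free single-use learner with $m$ examples, on every source and every query.*

### 1.2 Related work

**Private everlasting prediction.** The phases, the renewal of the training set from queries, and the summable errors are due to Naor et al. [2023]. Their relabeling step is `LabelBoost` of Beimel et al. [2021]. Their algorithm reads each query many times and enumerates its possible labels, which cannot be done with one copy of a quantum state. We therefore need different subroutines.

**Reusing quantum data.** Aaronson and Rothblum [2019] connect differential privacy with gentle measurement and use the connection for shadow tomography. There the queries are classical descriptions of measurements, whereas ours are unknown states. Bartlett et al. [2006] and Poulin and Yard [2007] study how a quantum reference frame degrades under repeated use. Banchi et al. [2023] survey the statistical theory of quantum learning.

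**Unknown subspaces.** Using copies of a state as a program through swaps goes back to Lloyd et al. [2014]. Marvian and Lloyd [2016] use samples to act on an unknown subspace. Batch dimension reduction by Schur–Weyl duality is known; see Yoshida et al. [2023] and Lowe and Tan [2026]. We need an online version. We obtain it by the dilation argument of Eggeling et al. [2002], in the way Alagic et al. [2020] simulate a random unitary.

### 1.3 Discussion and open problems

1. Our bound on labels is tight, but our bound on initial unlabeled examples is a large polynomial, $O(k^{18}/\alpha^{48})$, which we did not try to optimize. Can it be brought down to the number of labels?
2. The results concern sample complexity. The quantum memory grows with time, and we do not bound the running time.
3. We bound the error probability of each prediction. Unlike Naor et al., we do not give a high-probability guarantee for all rounds at once, and we make no privacy claim.
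4. We leave open whether Theorem 1.4 extends to learners that exploit a known basis.

## 2 Preliminaries

### 2.1 Preliminaries from quantum information

All Hilbert spaces are finite dimensional, and $\mathcal H=\mathbb C^D$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. The trace distance of two states is half the trace norm of their difference. It does not increase under channels, and for pure states it is at most the distance between the state vectors. We use the same letter for a pure state and its density matrix.

### 2.2 Preliminaries from quantum learning

**Definition 2.1** (source). A *source* is a pair $(\rho,\Delta)$, where $\rho$ is a state and $-\rho\le\Delta\le\rho$. An *unlabeled example* is a register in state $\rho$. A *labeled example* has state
$$\sigma(\rho,\Delta)=\sum_{y=\pm1}\frac{\rho+y\Delta}{2}\otimes|y\rangle\langle y| .$$

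Every distribution over labeled states gives a source, since each example is supplied in one copy.

**Definition 2.2** (classifier). A *classifier* is a Hermitian $F$ with $\|F\|\le1$. It is the measurement with effects $(I\pm F)/2$, and its error probability is
$$\mathrm{err}(F)=\tfrac12\big(1-\operatorname{tr}(F\Delta)\big).$$
For $k\ge1$, the class $\mathcal C_k$ consists of the classifiers with $\|F-cI\|_2^2\le k$ for some $c\in[-1,1]$.

We use the norm $\nu(A)=\sqrt k\,\|A\|_2+|\operatorname{tr}A|$. It is invariant under isometries, and
$$|\operatorname{tr}(FA)|\le\nu(A)\qquad\text{for all }F\in\mathcal C_k. \tag{1}$$

## 3 Towards everlasting quantum prediction

**Definition 3.1** (everlasting quantum prediction). A *predictor* stores $n$ labeled and $u$ unlabeled examples in its memory. In round $t=1,2,\dots$ it receives the state register of a fresh example, whose label $y_t$ stays hidden. It applies a quantum instrument to this register and its memory, and outputs $\hat y_t$ before the next round begins. It is an *$(\alpha,n,u)$-everlasting predictor* for $\mathcal C_k$ if, for every source and every $t$,
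$$\Pr[\hat y_t\ne y_t]\le\min_{F\in\mathcal C_k}\mathrm{err}(F)+\alpha .$$

If the queries can be simulated, a classical description of a classifier can be extracted from the predictor. The next lemma is an online variant of the theorem of Monràs et al.

**Lemma 3.2.** *Fix a predictor, a full-rank state $\omega$, and $\zeta>0$. For a given source, let $e_t$ be the error probability in round $t$ when the earlier queries are replaced by copies of $\omega$. There is a measurement of the training sample whose outcome is a classifier $G$ such that, for every source, $\mathbb E\,\mathrm{err}(G)\le\sup_te_t+\zeta$.*

**Theorem 3.3.** *If $D\ge4$, every inductive $(1/8,n,u)$-everlasting predictor for $\mathcal C_4$ has $n+u\ge D/3$.*

Both statements are proved in Appendix A.

### 3.1 The power of a single prediction

**Definition 3.4** (single-use learner). A *single-use learner with $m$ examples* is a family of classifiers $A_{\mathbf y}$ on $\mathcal H^{\otimes(m+1)}$, indexed by $\mathbf y\in\{\pm1\}^m$. Given the training labels $\mathbf y$, it applies $A_{\mathbf y}$ to the training registers and the query. It is *basis-free* if each $A_{\mathbf y}$ commutes with $U^{\otimes(m+1)}$ for all unitaries $U$.

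Averaging over $U$ makes any learner basis-free. This does not increase its worst-case error on any family of sources that is closed under changes of basis. In Appendix B we prove the following.

**Theorem 3.5.** *On every source, a basis-free single-use learner with $m\ge1$ examples acts on the query as a classifier $F$ with $\|F-cI\|_1\le\sqrt m$ for some $c\in[-1,1]$. In particular, $F\in\mathcal C_{2\sqrt m}$.*

## 4 Tools from prior works

**Tomography [O'Donnell and Wright, 2016].**

**Lemma 4.1.** *There is a measurement on $N$ copies of a state $\tau$ on $\mathbb C^d$ that returns a state $\hat\tau$ with $\mathbb E\|\hat\tau-\tau\|_2^2\le4d/N$.*

**Random purification [Tang et al., 2025, Lemma 2.11; Girardi et al., 2025, Theorem 22].**

**Lemma 4.2.** *For every $N$ and $s\le\dim\mathcal K$ there is a channel with the following property. For every state $\tau$ on $\mathcal K$ of rank at most $s$, it maps $\tau^{\otimes N}$ to $\mathbb E_\psi[\psi^{\otimes N}]$, where $\psi$ is a random purification of $\tau$ in $\mathcal K\otimes\mathbb C^s$.*

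We use tomography in the following form, verified in Appendix D.

**Observation 4.3** (Algorithm `Estimate`). *From $N$ labeled examples of a source $(\tau,\Delta)$ on $\mathbb C^s$ one can compute a Hermitian $\hat\Delta$ with $\mathbb E\,\nu(\hat\Delta-\Delta)\le6\sqrt{ks/N}$.*

## 5 A Generic Construction

Fix an integer $s$. Let $\mathcal K=\mathcal H\oplus\mathbb C^s$, and let $|\bot\rangle$ be a unit vector in the second summand. The construction has three subroutines, analyzed in Appendix C. Each is a quantum operation defined on all inputs.

**Algorithm `Filter`.** It has a threshold $\lambda$ and a *reference* of $R$ registers. Let $X=\frac1R\sum_{j}\mathrm{SWAP}_j$, where $\mathrm{SWAP}_j$ exchanges the input with reference register $j$. Let $\Pi$ project onto the eigenvalues of $X$ that are at least $\lambda$. The algorithm measures $\{\Pi,I-\Pi\}$. On the first outcome it outputs the input register, and on the second it outputs $|\bot\rangle$. It keeps the reference for the next call.

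Let $P$ project onto the eigenvalues of $\rho$ that are at least $\lambda$, and let $Q=I-P$. The *ideal filter* is the channel
$$\mathcal P(A)=PAP+\operatorname{tr}(QA)\,|\bot\rangle\langle\bot| .$$

**Lemma 5.1** (properties of `Filter`). *Let the reference be in state $\rho^{\otimes R}$, independent of the inputs.*

1. *If the input is a copy of $\rho$ and the output and measurement outcome are discarded, the reference is again in state $\rho^{\otimes R}$.*
2. *Suppose $\rho$ has no eigenvalue in $(\lambda-\gamma,\lambda+\gamma)$. Feed in $\rho^{\otimes L}$, followed by $\ell$ further registers. These are independent of the first $L$, but may be correlated with each other and with a side register. If $\delta\le1$ and $R\ge64(L+\ell^2)/(\gamma^2\delta^4)$, then the joint state of the outputs and the side register is within trace distance $\delta$ of the state produced by applying $\mathcal P$ to every input.*

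**Algorithm `Reduce`.** It moves a stream from an unknown subspace to a known one.

**Lemma 5.2** (online dimension reduction). *There is an algorithm that, in each step, takes a register on $\mathcal K$ and immediately returns a register on $\mathbb C^s$, with the following property. For every $s$-dimensional $V\subseteq\mathcal K$ and every $t$, its first $t$ steps act on inputs supported on $V^{\otimes t}$ exactly as*
$$A\mapsto\mathbb E_J\big[J^{\otimes t}A\,J^{\dagger\otimes t}\big],$$
*where $J:V\to\mathbb C^s$ is a Haar-random unitary.*

**Algorithm `Relabel`.** It plays the role of `LabelBoost`. Its error does not depend on the number of examples that it produces.

**Lemma 5.3** (utility of `Relabel`). *Let $(\tau,\Delta)$ be a source on $\mathcal K$ with $\operatorname{rank}\tau\le s$. From $N$ labeled and $s^3N+M$ unlabeled examples, `Relabel` outputs the state $\mathbb E_{\Delta'}[\sigma(\tau,\Delta')^{\otimes M}]$, where $(\tau,\Delta')$ is a random source with*
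$$\mathbb E\,\nu(\Delta'-\Delta)\le20\sqrt{ks/N}.$$

---

**Algorithm `GenericEQP`**

**Parameters:** Given $k\ge1$ and $\alpha\in(0,1)$, let
$$\eta=\frac\alpha9,\quad\lambda_0=\frac{\eta^2}k,\quad s=\Big\lceil\frac1{\lambda_0}\Big\rceil+1,\quad\gamma=\frac{\eta\lambda_0^2}4,\quad g=\Big\lceil\frac1\eta\Big\rceil,\quad n=\Big\lceil\frac{400ks}{\eta^2}\Big\rceil,$$
$$N_i=4^in,\qquad B_i=3\cdot16^i\Big\lceil\frac{192\,sn^2}{\gamma^2\eta^4}\Big\rceil,\qquad M_i=nB_i+N_i .$$

**Initial input:** A set $S_0$ of $n$ labeled examples and a pool $U_0$ of $u=B_0^2$ unlabeled examples.

Draw $\lambda$ uniformly from $[\lambda_0,2\lambda_0]$. All calls to `Filter` use this threshold. For $i=0,1,2,\dots$ do the following.

1. **Renewal $i$.**
   - (a) Split $U_i$ into three equal parts $U_i^1,U_i^2,U_i^3$.
   - (b) With reference $U_i^1$, filter $s^3N_i+M_{i+1}$ registers of $U_i^2$. If $i=0$, then also filter the state registers of $S_0$.
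   - (c) Run `Relabel` on the $N_i$ unused examples of $S_i$ and the filtered registers of $U_i^2$. This gives a set $S_{i+1}$ of $M_{i+1}$ labeled examples.
2. **Phase $i+1$.** The phase has $B_{i+1}$ blocks. A block has $B_{i+1}$ groups of $g$ consecutive queries. In each block:
   - (a) Start a new instance of `Reduce` and pass through it the state registers of $n$ unused examples of $S_{i+1}$.
   - (b) Run `Estimate` on the resulting examples to get $\hat\Delta$. Let $\hat F$ maximize $\operatorname{tr}(F\hat\Delta)$ over the class $\mathcal C_k$ on $\mathbb C^s$.
   - (c) In each group choose one position uniformly at random. Store that query, untouched, in the pool $U_{i+1}$, and answer it with $+1$.
   - (d) Pass every other query through `Filter`, with reference $U_i^3$, and then through the block's instance of `Reduce`. Measure the result with $\hat F$ and answer with the outcome.

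---

**Theorem 5.4** (accuracy of `GenericEQP`). *For every $D$, $k\ge1$ and $\alpha\in(0,1)$, Algorithm `GenericEQP` is an $(\alpha,n,u)$-everlasting predictor for $\mathcal C_k$, with $n=O(k^2/\alpha^4)$ and $u=(k/\alpha)^{O(1)}$.*

The proof is in Appendix E. Taking $k=2\sqrt m$ and applying Theorem 3.5 gives the following.

**Corollary 5.5.** *There is a predictor with $O(m/\alpha^4)$ labeled and $(m/\alpha)^{O(1)}$ unlabeled examples such that, on every source and in every round, its error exceeds that of any basis-free single-use learner with $m$ examples by at most $\alpha$.*

The matching lower bound is proved in Appendix F.

**Theorem 5.6.** *Let $k\ge1$ be an integer, $\alpha\le1/128$, $r=\lfloor k/(128\alpha)^2\rfloor$ and $D\ge k+r$. For every $u$, an $(\alpha,n,u)$-everlasting predictor for $\mathcal C_k$ has $n>r^2/16=\Omega(k^2/\alpha^4)$.*

**Remark 5.7.** The pool $U_0$ can be obtained by ignoring labels, so an ordinary training set of size $\mathrm{poly}(k/\alpha)$ suffices. If $\rho$ is promised to have rank at most $s$, no pool is needed. One infinite block without filtering, with $\hat F=\operatorname{sign}\hat\Delta$, has excess error at most $\mathbb E\|\hat\Delta-J\Delta J^\dagger\|_1=O(s/\sqrt n)$ over the Helstrom measurement.

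## A Proof of Theorem 3.3

**Proof of Lemma 3.2.** Take the matrices $\omega\pm\theta B$, where $B$ ranges over a basis of the traceless Hermitian matrices. For small $\theta>0$ they form a finite family of states $\{\omega_a\}$ that has average $\omega$ and spans the Hermitian matrices. The map $F\mapsto(\operatorname{tr}F\omega_a)_a$ is therefore injective. So there are Hermitian matrices $H_a$ with $\mathbb E_a[\operatorname{tr}(F\omega_a)H_a]=F$ for all Hermitian $F$. Let $h=\max_a\|H_a\|_2$.

Run the predictor on the queries $\omega_{a_1},\dots,\omega_{a_T}$, with the $a_t$ independent and uniform. Let $Y=\frac1T\sum_t\hat y_tH_{a_t}$, and output the classifier $G$ nearest to $Y$ in $\|\cdot\|_2$.

Conditioned on $(a_j,\hat y_j)_{j<t}$, the memory is in some state. Round $t$ then acts on its query as some classifier $F_t$, and the conditional mean of $\hat y_tH_{a_t}$ is $F_t$. Averaging over the past gives $\mathbb E\,\mathrm{err}(F_t)=e_t$.

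Let $\bar F=\frac1T\sum_tF_t$. Martingale differences are orthogonal, so $\mathbb E\|Y-\bar F\|_2\le h/\sqrt T$. The classifiers form a convex set that contains $\bar F$, so $\|G-\bar F\|_2\le\|Y-\bar F\|_2$. Since $\|\Delta\|_2\le1$, we get $\mathbb E\,\mathrm{err}(G)\le\sup_te_t+h/\sqrt T$. Take $T$ large. ∎

**Proof of Theorem 3.3.** Let $\psi_+,\psi_-$ be independent Haar-random pure states. Let $\rho=(\psi_++\psi_-)/2$ and $\Delta=(\psi_+-\psi_-)/2$. The classifier $2\psi_+-I$ is in $\mathcal C_4$ and has expected error $1/(2D)\le1/8$. For an inductive predictor, $e_t$ is the true error. Lemma 3.2 with $\omega=I/D$ therefore gives $\mathbb E\,\mathrm{err}(G)\le1/4+\zeta$.

Let $N=n+u$. Given $\psi_-$, the classifier $G$ is the outcome of a measurement on $\psi_+^{\otimes N}$. Consider an effect $\Lambda$ of this measurement, which we may take to be supported on the symmetric subspace. The matrix $\mathbb E\,\psi_+^{\otimes(N+1)}$ is proportional to the symmetric projector
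$$\Pi^{\rm sym}_{N+1}=\tfrac1{N+1}\Big(I+\sum_{j\le N}\mathrm{SWAP}_{j,N+1}\Big)\big(\Pi^{\rm sym}_N\otimes I\big).$$
Hence $\mathbb E[\operatorname{tr}(\Lambda\psi_+^{\otimes N})\,\psi_+]$ is proportional to $(\operatorname{tr}\Lambda)I+N\operatorname{tr}_{2,\dots,N}\Lambda$. The posterior mean of $\psi_+$ thus has the form $(I+N\tau)/(D+N)$ for a state $\tau$. It follows that
$$\big|\mathbb E\operatorname{tr}\big(G(\psi_+-I/D)\big)\big|\le\frac{2N}{D+N}.$$
The same holds for $\psi_-$, so $\mathbb E\,\mathrm{err}(G)\ge\frac12-\frac N{D+N}$. Letting $\zeta\to0$ gives $N\ge D/3$. ∎

## B Proof of Theorem 3.5

By convexity it suffices to prove the trace norm bound after conditioning on the labels. Let $\omega$ be the conditional state of the training registers and $A=A_{\mathbf y}$. The induced classifier $F$ satisfies $\operatorname{tr}(FG)=\operatorname{tr}\big(A(\omega\otimes G)\big)$ for all $G$.

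By Schur–Weyl duality, $A$ is the image of an element $a$ of the group algebra $\mathbb C[\mathfrak S_{m+1}]$. This algebra is a direct sum of matrix algebras. Setting $a$ to zero on the summands that do not occur in $\mathcal H^{\otimes(m+1)}$, we may assume $a=a^*$ and $aa^*\le1$.

Let $t_0$ be the identity permutation and, for $1\le j\le m$, let $t_j$ be the transposition $(j,m+1)$. These represent the cosets of $\mathfrak S_m$, so $a=\sum_{j=0}^ma_jt_j$ with $a_j\in\mathbb C[\mathfrak S_m]$.

Let $\mathcal E$ delete all permutations outside $\mathfrak S_m$. It is unital and positive, because it is the compression of the regular representation to $\ell^2(\mathfrak S_m)$. We have $t_it_j\in\mathfrak S_m$ only when $i=j$. Therefore
$$\sum_{j=0}^ma_ja_j^*=\mathcal E(aa^*)\le1 .$$

Let $A_j$ be the image of $a_j$ on $\mathcal H^{\otimes m}$, and let $c=\operatorname{tr}(A_0\omega)$. Since $a_0=\mathcal E(a)$ is self-adjoint, $c\in[-1,1]$. For $\|G\|\le1$, write $G_j$ for $G$ acting on register $j$. Tracing out the query gives
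$$\operatorname{tr}(FG)=c\operatorname{tr}G+\sum_{j=1}^m\operatorname{tr}(A_jG_j\omega).$$
Hence
$$\big|\operatorname{tr}\big((F-cI)G\big)\big|\le\Big\|\sum_{j=1}^mA_jG_j\Big\|\le\Big\|\sum_{j=1}^mA_jA_j^\dagger\Big\|^{1/2}\Big\|\sum_{j=1}^mG_j^\dagger G_j\Big\|^{1/2}\le\sqrt m .$$
This proves the trace norm bound. After averaging over the labels, $\|F-cI\|_2^2\le\|F-cI\|\,\|F-cI\|_1\le2\sqrt m$. ∎

## C Analysis of the Subroutines

### C.1 Algorithm `Filter` – proof of Lemma 5.1

The operator $X$ commutes with $\rho^{\otimes(R+1)}$. Measuring $\Pi$ and forgetting the outcome therefore leaves this state unchanged. This proves part 1.

For part 2, let $|\mathrm{ref}\rangle$ purify the reference. Let $\iota$ be the isometry $\phi\mapsto\phi\otimes|\mathrm{ref}\rangle$, and let $\kappa=1/(\gamma\sqrt R)$.

**Claim C.1.** $\|(I-\Pi)\iota P\|\le\kappa$ and $\|\Pi\iota Q\|\le\kappa$.

*Proof.* We have $\iota^\dagger\mathrm{SWAP}_j\iota=\rho$, and $\iota^\dagger\mathrm{SWAP}_i\mathrm{SWAP}_j\iota=\rho^2$ for $i\ne j$. Hence
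$$(X\iota-\iota\rho)^\dagger(X\iota-\iota\rho)=(I-\rho^2)/R,$$
and so $\|X\iota-\iota\rho\|\le1/\sqrt R$.

The rest is the argument of Davis and Kahan [1970]. Let $f(x)=e^{xX}(I-\Pi)\iota Pe^{-x\rho}$ for $x\ge0$. We have $\|e^{xX}(I-\Pi)\|\le e^{x\lambda}$ and $\|Pe^{-x\rho}\|\le e^{-x(\lambda+\gamma)}$. Thus $f(x)\to0$, and
$$\|f'(x)\|=\|e^{xX}(I-\Pi)(X\iota-\iota\rho)Pe^{-x\rho}\|\le e^{-x\gamma}/\sqrt R .$$
Integrating gives $\|f(0)\|\le\kappa$. The second bound follows in the same way from $e^{-xX}\Pi\iota Qe^{x\rho}$. ∎

Represent a real and an ideal measurement by the isometries
$$\Gamma=\Pi\otimes|1\rangle+(I-\Pi)\otimes|0\rangle,\qquad\Gamma_0=P\otimes|1\rangle+Q\otimes|0\rangle .$$
In both cases the output is obtained from the input register and the outcome bit by the same channel. It therefore suffices to compare state vectors.

*The first $L$ inputs.* By convexity we may assume that they are in a product $\phi$ of eigenvectors of $\rho$. Then every ideal outcome is deterministic. Let $\Pi_j$ be the projector of the $j$-th real measurement that corresponds to the ideal outcome. Let $\xi_0=\phi\otimes|\mathrm{ref}\rangle$ and $\xi_j=\Pi_j\xi_{j-1}$. Claim C.1 gives $\|(I-\Pi_j)\xi_0\|\le\kappa$. As in Sen [2012],
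$$\xi_0-\xi_j=(I-\Pi_j)\xi_0+\Pi_j(\xi_0-\xi_{j-1})$$
is an orthogonal sum, so $\|\xi_0-\xi_L\|^2\le L\kappa^2$. The real and ideal unit vectors have inner product $\langle\xi_0|\xi_L\rangle$, whose real part is at least $1-\sqrt L\kappa$. Their distance is therefore at most $\sqrt2(L\kappa^2)^{1/4}\le\delta/2$.

*The last $\ell$ inputs.* We have
$$(\Gamma-\Gamma_0)\iota=\big(\Pi\iota Q-(I-\Pi)\iota P\big)\otimes(|1\rangle-|0\rangle).$$
The two terms in the first factor have orthogonal supports and orthogonal ranges, so the norm is at most $\sqrt2\kappa$. Ideal steps leave the reference in $|\mathrm{ref}\rangle$. Replacing the $\ell$ real steps by ideal ones, from first to last, thus costs at most $\sqrt2\ell\kappa\le\delta/2$. ∎

### C.2 Algorithm `Reduce` – proof of Lemma 5.2

**The batch channel.** View $\mathbb C^s$ as a subspace of $\mathcal K$. Schur–Weyl duality gives
$$\mathcal K^{\otimes t}=\bigoplus_\mu\mathcal Q_\mu\otimes\mathcal S_\mu,\qquad(\mathbb C^s)^{\otimes t}=\bigoplus_{\mu\text{ with at most }s\text{ rows}}\mathcal Q^s_\mu\otimes\mathcal S_\mu .$$
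Here $\mathcal Q_\mu$ is irreducible under $\mathrm U(\mathcal K)$, and $\mathcal Q_\mu^s\subseteq\mathcal Q_\mu$ is irreducible under $\mathrm U(s)$.

Let $\mathcal W_t$ be the span of the spaces $V^{\otimes t}$ with $\dim V=s$. Clearly $\mathcal W_t\subseteq\mathcal W_{t-1}\otimes\mathcal K$. By irreducibility, $\mathcal W_t$ is the sum of the spaces $\mathcal Q_\mu\otimes\mathcal S_\mu$ over the $\mu$ with at most $s$ rows.

Define a channel $\Phi_t$ from $\mathcal W_t$ to $(\mathbb C^s)^{\otimes t}$. It measures $\mu$ and replaces the register $\mathcal Q_\mu$ by the maximally mixed state on $\mathcal Q^s_\mu$. Let $\mathcal T$ denote conjugation by $U^{\otimes t}$, averaged over $U\in\mathrm U(\mathcal K)$. By Schur's lemma, $\mathcal T$ does the same with the maximally mixed state on $\mathcal Q_\mu$. Hence:

- (i) $\Phi_t$ is unchanged when its input is conjugated by $U^{\otimes t}$.
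- (ii) On $(\mathbb C^s)^{\otimes t}$, the channel $\Phi_t$ is conjugation by $U^{\otimes t}$, averaged over $U\in\mathrm U(s)$.
- (iii) $\mathcal T\circ\Phi_t=\mathcal T$.

By (i) and (ii), $\Phi_t$ acts on each $V^{\otimes t}$ as the lemma requires.

**Consistency.** Let $\operatorname{tr}_t$ discard the last register. Consider the map $\Lambda=\operatorname{tr}_t\circ\,\Phi_t-\Phi_{t-1}\circ\operatorname{tr}_t$ on operators on $\mathcal W_t$. By (i), $\Lambda=\Lambda\circ\mathcal T$. By (iii),
$$\Lambda=\Lambda\circ\mathcal T\circ\Phi_t=\Lambda\circ\Phi_t .$$
By (ii), $\Lambda$ vanishes on operators on $(\mathbb C^s)^{\otimes t}$, and these include all outputs of $\Phi_t$. So $\Lambda=0$.

**The online algorithm.** Let $W_t:\mathcal W_t\to(\mathbb C^s)^{\otimes t}\otimes\mathcal M_t$ be a Stinespring isometry of $\Phi_t$, with $W_0$ trivial. Since $\Lambda=0$, the isometries $W_{t-1}\otimes I$ and $W_t$ on $\mathcal W_t$ dilate the same channel into the first $t-1$ outputs. By uniqueness of dilations, there is a partial isometry $T_t:\mathcal M_{t-1}\otimes\mathcal K\to\mathbb C^s\otimes\mathcal M_t$ with
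$$(I\otimes T_t)(W_{t-1}\otimes I)=W_t\qquad\text{on }\mathcal W_t .$$
Complete $T_t$ to a channel by adding Kraus operators supported on its kernel. Step $t$ of `Reduce` applies this channel to its memory and the new input. Since $W_t$ preserves norms, the added operators never act on inputs from $\mathcal W_t$. By induction, the first $t$ steps apply $W_t$ to such inputs. ∎

### C.3 Algorithm `Relabel` – proof of Lemma 5.3

For a classifier $O$ on $\mathbb C^s$ and a bipartite operator $A$, write $A[O]=\operatorname{tr}_2\big((I\otimes O)A\big)$.

---

**Algorithm `Relabel`**

1. Apply Lemma 4.2 to the unlabeled examples, obtaining $s^3N+M$ copies of a purification $\psi$ of $\tau$.
2. Pass through one instance of `Reduce` the state registers of the $N$ labeled examples and the first halves of $s^3N$ copies of $\psi$.
3. Run `Estimate` on the reduced examples to get $\hat\Delta$. Apply Lemma 4.1 to the reduced copies of $\psi$ to get $\hat\psi$.
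4. Choose a classifier $\hat O$ that minimizes $\nu(\hat\psi[O]-\hat\Delta)$.
5. For each of the remaining $M$ copies of $\psi$, measure the second half with $\hat O$. Output the first half, labeled by the outcome.

---

All inputs to `Reduce` are supported on one $s$-dimensional subspace. By Lemmas 4.2 and 5.2, we may analyze the algorithm by conditioning on $\psi$ and $J$. Given these and $\hat O$, Step 5 outputs $\sigma(\tau,\Delta')^{\otimes M}$ with $\Delta'=\psi[\hat O]$.

Some classifier $O^*$ reproduces $\Delta$ exactly. Indeed, write $\psi$ as the vectorization of a matrix $C$ with $CC^\dagger=\tau$, so that $\psi[O]=CO^{\mathsf T}C^\dagger$. Let $C^+$ be the pseudoinverse. Since $-\tau\le\Delta\le\tau$, the matrix $O^*=(C^+\Delta C^{+\dagger})^{\mathsf T}$ is a classifier, and $\psi[O^*]=\Delta$.

Let $\psi_J$ and $\Delta_J$ be the images of $\psi$ and $\Delta$ under $J$, and define
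$$e_1=\max_O\nu\big((\hat\psi-\psi_J)[O]\big),\qquad e_2=\nu(\hat\Delta-\Delta_J).$$
For $s\times s$ matrices, $\nu(\cdot)\le2\sqrt{ks}\,\|\cdot\|_2$. Also $\|A[O]\|_2\le\|O\|_2\|A\|_2\le\sqrt s\,\|A\|_2$. Lemma 4.1 in dimension $s^2$ gives $\mathbb E\|\hat\psi-\psi_J\|_2\le2/\sqrt{sN}$. Hence $\mathbb Ee_1\le4\sqrt{ks/N}$. Observation 4.3 gives $\mathbb Ee_2\le6\sqrt{ks/N}$.

Finally, by the choice of $\hat O$,
$$\nu(\Delta'-\Delta)\le e_1+e_2+\nu(\hat\psi[\hat O]-\hat\Delta)\le e_1+e_2+\nu(\hat\psi[O^*]-\hat\Delta)\le2e_1+2e_2 .$$
Taking expectations proves the lemma. ∎

## D Some Technical Facts

**Proof of Observation 4.3.** Read the labels, which leaves the average state unchanged, and let $\bar y$ be their mean. Then $\mathbb E|\bar y-\operatorname{tr}\Delta|\le1/\sqrt N$. Apply Lemma 4.1 in dimension $2s$, and let $\tilde\Delta$ be the difference of the two diagonal blocks of the estimate. Then $\mathbb E\|\tilde\Delta-\Delta\|_2\le\sqrt2\sqrt{8s/N}=4\sqrt{s/N}$.

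Output $\hat\Delta=\tilde\Delta+(\bar y-\operatorname{tr}\tilde\Delta)I/s$. The matrix $\hat\Delta-\Delta$ is the traceless part of $\tilde\Delta-\Delta$ plus $(\bar y-\operatorname{tr}\Delta)I/s$. Therefore
$$\mathbb E\,\nu(\hat\Delta-\Delta)\le4\sqrt{ks/N}+\sqrt{k/(sN)}+1/\sqrt N\le6\sqrt{ks/N}.\qquad∎$$

The remaining claims use the parameters of `GenericEQP`. Call $\lambda$ *good* if $\rho$ has no eigenvalue in $(\lambda-\gamma,\lambda+\gamma)$.

**Claim D.1.** *The threshold $\lambda$ is good with probability at least $1-\eta$.*

*Proof.* Only eigenvalues of size at least $\lambda_0/2$ can matter, and there are at most $2/\lambda_0$ of them. Each is within $\gamma$ of $\lambda$ with probability at most $2\gamma/\lambda_0$. The total is $4\gamma/\lambda_0^2=\eta$. ∎

Since $\operatorname{rank}P\le1/\lambda_0\le s-1$, there is an $s$-dimensional $V\subseteq\mathcal K$ that contains $|\bot\rangle$ and the range of $P$. Let $\tau=\mathcal P(\rho)$ and $\Delta_0=\mathcal P(\Delta)$. Then $(\tau,\Delta_0)$ is a source on $V$.

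**Claim D.2.** *For every $F\in\mathcal C_k$ on $\mathcal H$ there is $\bar F\in\mathcal C_k$ on $V$ with $\operatorname{tr}(\bar F\Delta_0)\ge\operatorname{tr}(F\Delta)-2\eta$.*

*Proof.* Let $c$ be the constant of $F$, and let $\bar F=PFP+c(I_V-P)$. This is a classifier, and $\bar F-cI_V=P(F-cI)P$. So $\bar F\in\mathcal C_k$, and
$$\operatorname{tr}(F\Delta)-\operatorname{tr}(\bar F\Delta_0)=\operatorname{tr}\big((F-cI)(\Delta-P\Delta P)\big)\le\sqrt k\,\|\Delta-P\Delta P\|_2 .$$
Write $\Delta=\rho^{1/2}O\rho^{1/2}$ with $\|O\|\le1$. Then $\|Q\Delta\|_2\le\|Q\rho^{1/2}\|\,\|\rho^{1/2}\|_2\le\sqrt\lambda$. Hence
$$\|\Delta-P\Delta P\|_2^2=\|Q\Delta\|_2^2+\|P\Delta Q\|_2^2\le2\lambda\le4\eta^2/k.\qquad∎$$

The next claim shows that the stored queries pay for all later steps. Let $\delta_i=\eta2^{-i}$.

**Claim D.3.** *For every $i\ge0$, the part $U_i^2$ has enough registers for renewal $i$. The size condition of Lemma 5.1(2) holds with $\delta=\delta_i$ in each of the following cases:*

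- *for renewal $i$, with $\ell\le n$;*
- *for any initial segment of a block of phase $i+1$, with $\ell=1$.*

*Proof.* Each pool $U_i$ has $B_i^2$ registers, so each part has size
$$B_i^2/3\ \ge\ \frac{64\cdot3sn^2B_i}{\gamma^2\delta_i^4}.$$
It suffices to show that $L+\ell^2\le3sn^2B_i$ in both cases. The parameters satisfy $s^2\le n$, $20\le n$, $16g\le n$ and $4^i\le B_i$. For the renewal,
$$L+\ell^2\le s^3N_i+M_{i+1}+n^2\le sn^2B_i+20nB_i+n^2\le3sn^2B_i .$$
This also shows that $U_i^2$ is large enough. For a block, $L+1\le gB_{i+1}=16gB_i\le nB_i$. ∎

## E Accuracy of Algorithm `GenericEQP` – proof of Theorem 5.4

Fix a source, a classifier $F\in\mathcal C_k$, and a round $t$. Let $t$ lie in block $b$ of phase $i\ge1$. Except with probability $2\eta$, the threshold $\lambda$ is good and query $t$ is not stored. Fix such a $\lambda$ and such a choice of stored positions. These choices are independent of the data. We trace out the hidden labels of all queries other than $t$.

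The *ideal execution* replaces `Filter` by $\mathcal P$ in renewals $0,\dots,i-1$ and in block $b$ of phase $i$. Claim E.1 compares it with the real execution. Claim E.2 tracks its labeled sets, and Claim E.3 bounds its error.

**Claim E.1.** *The distributions of $(\hat y_t,y_t)$ in the real and ideal executions are within total variation distance $3\eta$.*

*Proof.* The registers of $U_j$ are untouched until renewal $j$. At that time they are copies of $\rho$, independent of each other and of everything else. By Lemma 5.1(2) and Claim D.3, making the filter of renewal $j$ ideal costs at most $\delta_j$. For $j=0$, the last $\ell=n$ inputs are the state registers of $S_0$, and their labels form the side register. The total cost of the renewals is at most $2\eta$.

Now consider block $b$. It uses only its own $n$ examples, its own queries, and the reference $U^3_{i-1}$. Earlier blocks of the phase touch this reference only by filtering fresh copies of $\rho$. Their filter outputs are never used in block $b$. We may therefore trace these outputs out, together with the other registers of those blocks.

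By repeated use of Lemma 5.1(1), the reference at the start of block $b$ is a tensor power of $\rho$, independent of the block's examples and queries. Apply Lemma 5.1(2), with query $t$ as the last input and $y_t$ as the side register. By Claim D.3 this costs at most $\delta_{i-1}\le\eta$. ∎

**Claim E.2.** *In the ideal execution, $S_i$ is created in the state $\mathbb E[\sigma(\tau,\Delta_i)^{\otimes M_i}]$, where $\Delta_i$ is random and $\mathbb E\,\nu(\Delta_i-\Delta_0)\le2\eta$.*

*Proof.* After filtering, $S_0$ consists of $N_0$ independent examples of $(\tau,\Delta_0)$. Suppose that, conditioned on $\Delta_j$, the set $S_j$ consists of independent examples of $(\tau,\Delta_j)$. Renewal $j$ applies `Relabel` to $N_j$ of them that no block has touched, together with independent copies of $\tau$. By Lemma 5.3, $S_{j+1}$ has the same form, with
$$\mathbb E\,\nu(\Delta_{j+1}-\Delta_j)\le20\sqrt{ks/N_j}\le\delta_j .$$
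Sum over $j<i$. ∎

**Claim E.3.** *In the ideal execution, $\Pr[\hat y_t\ne y_t]\le\mathrm{err}(F)+4\eta$.*

*Proof.* Every input to the instance of `Reduce` in block $b$ is supported on $V$. Measurements of its outputs commute with its later steps, and they do not affect its later inputs. By Lemma 5.2 we may thus assume that it applies one random $J$ to every input.

Condition on $J$ and $\Delta_i$. Then $\hat F$ is independent of the $t$-th example, so
$$\mathbb E[\hat y_ty_t]=\mathbb E\operatorname{tr}(\hat FJ\Delta_0J^\dagger).$$
Let $e=\nu(\hat\Delta-J\Delta_0J^\dagger)$. By Observation 4.3 and Claim E.2, $\mathbb Ee\le6\sqrt{ks/n}+2\eta\le3\eta$. Take $\bar F$ from Claim D.2. By (1) and the choice of $\hat F$,
$$\operatorname{tr}(\hat FJ\Delta_0J^\dagger)\ge\operatorname{tr}(\hat F\hat\Delta)-e\ge\operatorname{tr}(J\bar FJ^\dagger\hat\Delta)-e\ge\operatorname{tr}(\bar F\Delta_0)-2e .$$
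Hence $\mathbb E[\hat y_ty_t]\ge\operatorname{tr}(F\Delta)-8\eta$, which is the claim. ∎

Altogether, the error in round $t$ is at most $\mathrm{err}(F)+2\eta+3\eta+4\eta=\mathrm{err}(F)+\alpha$. The parameters give $n=O(k^2/\alpha^4)$ and $u=B_0^2=O(k^{18}/\alpha^{48})$. ∎

## F Optimality – proof of Theorem 5.6

We construct sources that share one marginal $\rho$, so that Lemma 3.2 applies to every predictor. We then bound the quality of the extracted classifier by an Assouad-type argument. Note that $r\ge k$. Suppose, for contradiction, that $n\le r^2/16$.

**The sources.** We work on a subspace $\mathbb C^k\oplus\mathbb C^r$ of $\mathcal H$. For a real $r\times k$ matrix $W$ with $\|W\|\le1$, let
$$\rho=\frac{I_k}{2k}\oplus\frac{I_r}{2r},\qquad F_W=\begin{pmatrix}0&W^{\mathsf T}\\W&0\end{pmatrix},\qquad\Delta_W=\tfrac12\rho^{1/2}F_W\rho^{1/2}=\frac{F_W}{4\sqrt{kr}} .$$

Let $Z$ have independent uniform entries $\pm1/(2\sqrt r)$. Let $W$ be the matrix nearest to $Z$ in $\|\cdot\|_2$ with $\|W\|\le1$. It is obtained by truncating the singular values at $1$, and the map $Z\mapsto W$ is $1$-Lipschitz in $\|\cdot\|_2$.

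We have $\|Z\|_2^2=k/4$ and
$$\mathbb E\operatorname{tr}\big((Z^{\mathsf T}Z)^2\big)=\frac{k+k(k-1)/r}{16}\le\frac k8 .$$
Apply $(x-1)_+\le x^2/4$ to the singular values of $Z$ and to their squares. This gives
$$\mathbb E\|Z-W\|_2^2\le k/128,\qquad\mathbb E\|W\|_2^2\ge7k/32. \tag{2}$$
The classifier $F_W$, extended by zero, is in $\mathcal C_k$, and $\operatorname{tr}(F_W\Delta_W)=\|W\|_2^2/(2\sqrt{kr})$.

**The extracted classifier.** Apply Lemma 3.2 on the subspace, with $\omega=\rho$ and $\zeta=\alpha/2$. Here $e_t$ is the true error. We obtain a measurement whose outcome $G$ satisfies
$$\mathbb E\,\mathrm{err}(G)\le\mathbb E\,\mathrm{err}(F_W)+3\alpha/2. \tag{3}$$
Let $K$ be the real part of the lower left block of $G$. Then $\|K\|_2^2\le k$ and $\operatorname{tr}(G\Delta_W)=\langle K,W\rangle/(2\sqrt{kr})$.

**Claim F.1.** *If $Z$ and $Z'$ differ in one entry, the corresponding outcome distributions satisfy $\int(\sqrt p-\sqrt{p'})^2\le n/(4r^2)$.*

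*Proof.* Let $T=(I-WW^{\mathsf T}/4)^{1/2}$ and
$$C_y=\frac{\rho^{1/2}}{\sqrt2}\begin{pmatrix}I&0\\yW/2&T\end{pmatrix}.$$
Then $C_yC_y^{\mathsf T}=(\rho+y\Delta_W)/2$. So $C=C_+\oplus C_-$, viewed as a real unit vector, purifies a labeled example. Define $W',T',C'$ from $Z'$ in the same way.

We have $T,T'\ge I/2$ and $T^2-T'^2=T(T-T')+(T-T')T'$. Therefore
$$\|T-T'\|_2\le\|T^2-T'^2\|_2\le\|W-W'\|_2/2 .$$
Since $\|W-W'\|_2^2\le1/r$,
$$\|C-C'\|_2^2=\frac1{2r}\Big(\tfrac14\|W-W'\|_2^2+\|T-T'\|_2^2\Big)\le\frac1{4r^2}.$$
The unlabeled examples have the same state in both cases, and measurements do not decrease fidelity. Thus
$$\int(\sqrt p-\sqrt{p'})^2\le2\big(1-\langle C,C'\rangle^n\big)\le n\|C-C'\|_2^2\le\frac n{4r^2}.\qquad∎$$

Fix an entry $e$ and all other entries of $Z$. Let $\mathbb E_\pm$ denote expectation under the two signs of $Z_e$. By Cauchy–Schwarz and Claim F.1,
$$|\mathbb E_+K_e-\mathbb E_-K_e|\le\frac{\sqrt n}{2r}\sqrt{2\,\mathbb E_+K_e^2+2\,\mathbb E_-K_e^2}.$$
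Multiply by $1/(4\sqrt r)$ and average over the other entries. Jensen's inequality gives
$$\mathbb E[K_eZ_e]\le\frac{\sqrt n}{4r^{3/2}}\sqrt{\mathbb EK_e^2}.$$
Summing over the $kr$ entries and using $\|K\|_2^2\le k$,
$$\mathbb E\langle K,Z\rangle\le\frac{k\sqrt n}{4r}\le\frac k{16}.$$
By (2), $\mathbb E\langle K,W\rangle\le k/16+k/\sqrt{128}\le5k/32$. Using (2) once more,
$$\mathbb E\,\mathrm{err}(G)-\mathbb E\,\mathrm{err}(F_W)=\frac{\mathbb E\|W\|_2^2-\mathbb E\langle K,W\rangle}{4\sqrt{kr}}\ge\frac1{64}\sqrt{\frac kr}\ge2\alpha .$$
This contradicts (3). ∎
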